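\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\JJ}{\mathcal{J}}

\begin{document}

\title{\textbf{The Optimal Investment Boundary under L\'evy Uncertainty:\\ a Proof by Pathwise Comparison}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} We give a short proof of the equation found by Ferrari and Salminen for the optimal boundary of an irreversible investment problem with exponential L\'evy shocks. As in their work, the profit is strictly concave in capacity, and the marginal profit is nondecreasing in the shock and falls from infinity to a limit below the discount rate as capacity grows. The proof compares two paths, and it uses nothing about L\'evy processes beyond the strong Markov property and the reversal of increments. In particular, it needs neither the Bank--El Karoui representation theorem nor the Wiener--Hopf factorization. It applies to every real L\'evy process, whether or not the process hits points. If the discounted marginal profit is integrable, the plan that keeps capacity above the boundary with least effort is optimal whenever its expected cost is finite. If the value of the problem is also finite, no other plan is optimal.

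\smallskip
\noindent\textbf{Key words}: irreversible investment, free-boundary, optimal stopping, singular stochastic control, reflected L\'evy process, pathwise comparison.

\smallskip
\noindent\textbf{MSC2020 subject classification}: 93E20, 60G40, 60G51, 91B70.

\smallskip
\noindent\textbf{JEL classification}: C61, D25, E22.

\section{Introduction}

A firm that cannot resell its capital has to weigh the profit from a new unit of capacity against the value of waiting. This trade-off is central to the economic literature on real options (see, e.g., \cite{DP} and \cite{Pindyck}). In continuous time it leads to a singular stochastic control problem, in which each marginal unit of capacity has its own optimal stopping problem (cf.\ \cite{BK} and \cite{KS}). For Markovian shocks the solution is described by a curve, the optimal investment boundary, which separates the states where the firm invests from those where it waits.

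Ferrari and Salminen \cite{FS} studied the case in which the shock is the exponential of a L\'evy process $X$. Let $\pi(z,c)$ be the profit at shock level $z$ and capacity $c$, let $r$ be the discount rate, and let $I_{T_r}$ be the infimum of $X$ up to an independent exponential time of rate $r$. Their main result (\cite{FS}, Theorem 3.3) holds under concavity, monotonicity and integrability conditions on $\pi$, recalled in Section \ref{sec:model}. It states that
\begin{equation}\label{eq:main}
\EE\big\{\pi_c\big(e^{u+I_{T_r}},f(u)\big)\big\}=r,\qquad u\in\RR,
\end{equation}
has a unique positive solution, that this solution is nondecreasing and continuous, and that it is the optimal investment boundary if $X$ hits every point with positive probability. Their proof starts from first order conditions, which are solved by the representation theorem of Bank and El Karoui \cite{BEK} along the lines of \cite{RS}. The representing process is then expressed through the boundary, and the Wiener--Hopf factorization gives an integral equation. Finally, a uniqueness argument from \cite{Ferrari}, which uses the hitting condition, leads to \eqref{eq:main}.

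In this paper we replace these steps by one pathwise inequality. Fix a level $a$. After reversing time, the expectation in \eqref{eq:main} at $u=a$ becomes the average marginal profit along a copy of $X$ that starts at $a$ and is reflected downwards at $a$. Stopping at a time $\tau$ and paying the corresponding price therefore costs the same as following the shock until $\tau$ and this reflected copy afterwards. Among all the paths spliced in this way, the lowest is the one obtained by stopping at the first passage over $a$. Since the marginal profit is monotone in the shock, that passage time is optimal (Proposition \ref{prop:key}). Under the conditions on $\pi$ of \cite{FS}, their theorem then follows for every L\'evy process (Theorem \ref{thm:main}).

Stopping rules of the form \eqref{eq:main} have been obtained by several other methods, and our contribution is the proof. They appear as the record-setting news principles of Boyarchenko \cite{Boy} and Boyarchenko and Levendorski\u{\i} \cite{BL}, and as index formulas for L\'evy bandits in Kaspi and Mandelbaum \cite{KM}. Sexton \cite{Sexton} avoids the Bank--El Karoui theorem by combining first order conditions, the general theory of optimal stopping and the Wiener--Hopf factorization. The shortest route known to us is that of \cite{DLU} and \cite{CST}, recently applied to singular control in \cite{MMO}. There the reward is written as an expected function of the supremum and a verification theorem is applied. For a running profit, this representation rests on both parts of the Wiener--Hopf factorization: the supremum is independent of the drawdown, and the drawdown has the law of minus the infimum. We use only the second, elementary, part. We also need no representation of the reward and no excessive majorant.

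The closest work in spirit is that of Noba and Yamazaki \cite{NY} on the monotone follower problem for L\'evy processes. They characterize the optimal barrier through the reflected process, note the link with time reversal, and write the derivative of the value function as a discounted marginal cost along the reflected path (\cite{NY}, Remark 4 and Lemma 8). These ideas are used below. They then verify optimality by proving smoothness and checking variational inequalities. The step that we have not found in earlier work is the comparison with the path spliced at an arbitrary stopping time, which makes such a verification unnecessary. Our passage from stopping to control is the classical decomposition of capacity into marginal units (cf.\ \cite{BK} and \cite{Pindyck}), and it is proved in full.

Section \ref{sec:problem} describes the model and establishes the comparison. The main theorem is proved in Section \ref{sec:equation}, and Section \ref{sec:example} applies it to an example not covered by \cite{FS}.

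\section{The Investment Problem}\label{sec:problem}

\subsection{Model and Assumptions}\label{sec:model}

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\PP)$ satisfy the usual conditions. Let $X$ be any real $(\mathcal F_t)$-L\'evy process with c\`adl\`ag paths and $X_0=0$, and put
\[
M_t:=\sup_{0\le s\le t}X_s,\qquad I_t:=\inf_{0\le s\le t}X_s .
\]
Fix $r>0$, and let $T_r$ be an exponential time of rate $r$, independent of $X$. We write $\mathcal T$ for the set of stopping times with values in $[0,\infty]$, and we use the conventions $\inf\emptyset=\infty$ and $e^{-\infty}=0$.

The shock at time $t$ is $e^{x+X_t}$, where $x\in\RR$. The profit is a continuous function $\pi:(0,\infty)\times[0,\infty)\to[0,\infty)$ of the shock and the capacity.

\begin{assumption}\label{ass:profit}
The derivative $\pi_c(z,c):=\frac{\partial}{\partial c}\pi(z,c)$ exists and is continuous on $(0,\infty)^2$. It is nondecreasing in $z$ and strictly decreasing in $c$, and for some $\kappa\in[0,r)$ and all $z>0$,
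\[
\lim_{c\downarrow0}\pi_c(z,c)=\infty,\qquad \lim_{c\uparrow\infty}\pi_c(z,c)=\kappa .
\]
\end{assumption}

\begin{assumption}\label{ass:int}
For all $c>0$ one has $\EE\int_0^\infty e^{-rt}\pi_c(e^{x+X_t},c)\,dt<\infty$.
\end{assumption}

These conditions are contained in Assumptions 2.1, 2.2 and 2.8 of \cite{FS}. The second one is needed only for part 3 of Theorem \ref{thm:main}. We abbreviate $p(u,c):=\pi_c(e^u,c)>0$.

An investment plan is an adapted, nondecreasing, left-continuous process $\nu$ with $\nu_0=0$. It is admissible if $\EE\int_{[0,\infty)}e^{-rt}d\nu_t<\infty$. For an initial capacity $y\ge0$, the net profit of an admissible plan is
\[
\JJ(\nu):=\EE\bigg\{\int_0^\infty e^{-rt}\pi(e^{x+X_t},y+\nu_t)\,dt-\int_{[0,\infty)}e^{-rt}d\nu_t\bigg\}\in(-\infty,\infty].
\]
Let $V(x,y)$ be the supremum of $\JJ$ over the admissible plans. An admissible plan is optimal if it attains this supremum.

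\subsection{The Timing Problem and the Free-Boundary}

Consider the unit of capacity at level $c>0$, and suppose that its price is $k\ge0$. A firm that buys it at time $\tau\in\mathcal T$ forgoes its profit until $\tau$ and then pays the price. The total cost is
\[
K(\tau;c,k):=\EE\bigg\{\int_0^\tau e^{-rt}p(x+X_t,c)\,dt+ke^{-r\tau}\bigg\}\in[0,\infty].
\]
The actual price is $1$, so the timing problem is
\begin{equation}\label{eq:v}
v(x,c):=\inf_{\tau\in\mathcal T}K(\tau;c,1)\le K(0;c,1)=1 .
\end{equation}
As in \cite{FS}, the action region is $\{v=1\}$, the inaction region is $\{v<1\}$, and the boundary between them is
\[
b(x):=\sup\{c>0:\ v(x,c)=1\},\qquad \sup\emptyset:=0 .
\]

\subsection{A Pathwise Comparison}

We use two standard facts. The first is the strong Markov property (\cite{Protter}, Theorem I.32): for $\tau\in\mathcal T$, on $\{\tau<\infty\}$, the process $(X_{\tau+s}-X_\tau)_{s\ge0}$ is independent of $\mathcal F_\tau$ and has the law of $X$.

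The second is that $X_t-M_t$ has the law of $I_t$ for each fixed $t$ (\cite{Kyp}, Lemma 3.5). Indeed, reversing the order of $n$ i.i.d.\ increments shows that $\min_{0\le j\le n}(X_t-X_{jt/n})$ has the law of $\min_{0\le j\le n}X_{jt/n}$. Now let $n=2^m\to\infty$ and use the right-continuity of the paths. It follows that
\begin{equation}\label{eq:q}
q(u,c):=\frac1r\,\EE\{p(u+I_{T_r},c)\}=\EE\int_0^\infty e^{-rt}p(u+X_t-M_t,c)\,dt .
\end{equation}
This quantity is finite because $I_{T_r}\le0$. The next proposition says that $q(a,c)$ is a price at which it is optimal to buy when the level $a$ is passed.

\begin{proposition}\label{prop:key}
Let Assumption \ref{ass:profit} hold, and let $x,a\in\RR$, $c>0$ and $k:=q(a,c)$. Suppose that $\rho\in\mathcal T$ satisfies
\begin{equation}\label{eq:rho}
x+X_t\le a\ \text{ for }t<\rho,\qquad x+X_\rho\ge a\ \text{ on }\{\rho<\infty\}.
\end{equation}
Then $K(\rho;c,k)\le K(\tau;c,k)$ for every $\tau\in\mathcal T$.
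\end{proposition}

\begin{proof}
For $\tau\in\mathcal T$ define the spliced path
\[
Y^\tau_t:=\begin{cases}x+X_t,& t<\tau,\\[2pt] a+X_t-\sup_{\tau\le s\le t}X_s,& t\ge\tau.\end{cases}
\]
By the strong Markov property and \eqref{eq:q}, $\EE\int_\tau^\infty e^{-rt}p(Y^\tau_t,c)\,dt=k\,\EE\{e^{-r\tau}\}$. Hence
\begin{equation}\label{eq:splice}
K(\tau;c,k)=\EE\int_0^\infty e^{-rt}p(Y^\tau_t,c)\,dt .
\end{equation}
Since $\sup_{\tau\le s\le t}X_s\le M_t$, we have
\[
Y^\tau_t\ \ge\ \min\{x+X_t,\ a+X_t-M_t\},\qquad t\ge0 .
\]
For $\tau=\rho$ this is an equality. Indeed, if $t<\rho$, then $x+M_t\le a$; and if $t\ge\rho$, then $x+M_t\ge a$ and $M_t=\sup_{\rho\le s\le t}X_s$. Thus $Y^\rho\le Y^\tau$ pathwise. As $p(\cdot,c)$ is nondecreasing, the claim follows from \eqref{eq:splice}.
\end{proof}

By right-continuity, the passage time $\rho_a:=\inf\{t\ge0:x+X_t>a\}$ satisfies \eqref{eq:rho}, and $\rho_a>0$ if $a>x$. When $a=x$, the time $\rho=0$ also satisfies \eqref{eq:rho}.

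\section{The Equation for the Boundary}\label{sec:equation}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $X$ be any real L\'evy process and let Assumption \ref{ass:profit} hold.
\begin{enumerate}
\item Equation \eqref{eq:main} has exactly one positive solution $\hat b$, and $\hat b$ is nondecreasing and continuous.
\item For all $x\in\RR$ and $c>0$, one has $v(x,c)=1$ if and only if $c\le\hat b(x)$. In particular $b=\hat b$. The infimum in \eqref{eq:v} is attained at
\[
\tau^*(c):=\inf\{t\ge0:\ \hat b(x+X_t)>c\}.
\]
\item Let also Assumption \ref{ass:int} hold, let $y\ge0$, and define the plan
\[
\nu^*_0:=0,\qquad \nu^*_t:=\Big(\sup_{0\le s<t}\hat b(x+X_s)-y\Big)^+,\quad t>0 .
\]
If $\nu^*$ is admissible, then it is optimal. If $V(x,y)<\infty$, then every optimal plan is indistinguishable from $\nu^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the equation.} Equation \eqref{eq:main} reads $q(u,f(u))=1$. The function $q$ is nondecreasing in $u$ and strictly decreasing in $c$. It is continuous by dominated convergence, since $0<p(u+I_{T_r},c)\le p(u,c)$. By monotone and dominated convergence, $q(u,0+)=\infty$ and $q(u,\infty)=\kappa/r<1$. So $q(u,\cdot)=1$ has exactly one root $\hat b(u)>0$, and for every $c>0$,
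\[
\{u:\hat b(u)>c\}=\{u:q(u,c)>1\},\qquad \{u:\hat b(u)<c\}=\{u:q(u,c)<1\}.
\]
Both sets are open, so $\hat b$ is continuous. The first is of the form $(a,\infty)$ with $a\in[-\infty,\infty]$, so $\hat b$ is nondecreasing.

\medskip
\noindent\emph{Step 2: the boundary.} Note that $K(0;c,k)=k$ and
\[
K(\tau;c,1)=K(\tau;c,k)+(1-k)\,\EE\{e^{-r\tau}\}.
\]
If $c\le\hat b(x)$, then $k:=q(x,c)\ge1$. Proposition \ref{prop:key} with $a=x$ and $\rho=0$ gives, for every $\tau\in\mathcal T$,
\[
K(\tau;c,1)\ \ge\ k+(1-k)\,\EE\{e^{-r\tau}\}\ \ge\ 1 .
\]
Hence $v(x,c)=1$. If $c>\hat b(x)$, then by continuity there is $a>x$ with $k:=q(a,c)<1$. Proposition \ref{prop:key} with $\rho=\rho_a>0$ and $\tau=0$ gives
\[
v(x,c)\ \le\ K(\rho_a;c,1)\ \le\ k+(1-k)\,\EE\{e^{-r\rho_a}\}\ <\ 1 .
\]
This proves that $b=\hat b$.

To see that $\tau^*(c)$ is optimal, write $\{\hat b>c\}=(a,\infty)$. If $a$ is finite, then $q(a,c)=1$ and $\tau^*(c)=\rho_a$, so Proposition \ref{prop:key} applies directly. If $a=-\infty$, then $\tau^*(c)=0$, and we have just shown that $v(x,c)=1$. If $a=\infty$, then $\tau^*(c)=\infty$, and monotone convergence gives $\sup_u p(u,c)=\lim_{u\to\infty}rq(u,c)\le r$. In that case
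\[
K(\tau;c,1)=1+\EE\int_0^\tau e^{-rt}\big(p(x+X_t,c)-r\big)\,dt
\]
is smallest at $\tau=\infty$.

\medskip
\noindent\emph{Step 3: the plan.} For a plan $\nu$ and $c>y$, let $\sigma(c):=\inf\{t\ge0:y+\nu_t>c\}$. By left-continuity $\{\sigma(c)<t\}=\{y+\nu_t>c\}$. Hence $\sigma(c)\in\mathcal T$, and
\begin{gather*}
\pi(e^{x+X_t},y+\nu_t)=\pi(e^{x+X_t},y)+\int_y^\infty p(x+X_t,c)\,\mathbf 1_{\{\sigma(c)<t\}}\,dc,\\
\int_{[0,\infty)}e^{-rt}d\nu_t=\int_0^\infty re^{-rt}\nu_t\,dt=\int_y^\infty e^{-r\sigma(c)}\,dc .
\end{gather*}
For admissible $\nu$, apply Tonelli's theorem to the profit and to the cost separately. This yields
\begin{equation}\label{eq:layers}
\JJ(\nu)=\JJ(0)+\int_y^\infty g_\nu(c)\,dc,\qquad g_\nu(c):=K(\infty;c,1)-K(\sigma(c);c,1),
\end{equation}
where $K(\infty;c,1)<\infty$ by Assumption \ref{ass:int}. For the plan $\nu^*$ we have $\sigma(c)=\tau^*(c)$. By Step 2, therefore, $g_\nu\le g_{\nu^*}$ for every plan $\nu$. So $\nu^*$ is optimal if it is admissible.

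Finally, let $V(x,y)<\infty$ and let $\nu$ be optimal. Truncating any plan at $n\in\mathbb N$ makes it admissible and cuts the integral in \eqref{eq:layers} at $y+n$. In particular, $\nu^*\wedge n$ maximizes $\JJ$ over the convex set of plans bounded by $n$. Note that $g_{\nu^*}\ge g_0=0$. Letting $n\to\infty$ in $\JJ(\nu^*\wedge n)\le\JJ(\nu)$ thus gives $\int_y^\infty g_{\nu^*}\,dc\le\int_y^\infty g_\nu\,dc<\infty$, so $g_\nu=g_{\nu^*}$ a.e. Consequently $\JJ(\nu\wedge n)=\JJ(\nu^*\wedge n)$. Since $\pi(z,\cdot)$ is strictly concave, the two maximizers $\nu\wedge n$ and $\nu^*\wedge n$ agree $\PP\otimes dt$-a.e. This holds for every $n$, and left-continuity completes the proof.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} contains Theorem 3.3 of \cite{FS}. Section 3 of \cite{FS} works under a standing assumption which guarantees an optimal plan of finite value, and part 3 shows that this plan is $\nu^*$. We need neither the hitting condition nor the exclusion of subordinators and compound Poisson processes made in \cite{FS}.
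\end{remark}

The integral equation of \cite{FS}, Theorem 3.1, played no role above. For completeness we derive it, together with its uniqueness statement, again without the hitting condition.

\begin{corollary}
Under Assumption \ref{ass:profit}, $b$ is the only right-continuous function $f:\RR\to(0,\infty)$ such that
\begin{equation}\label{eq:integral}
\int_{[0,\infty)}\EE\big\{\pi_c\big(e^{u+z+I_{T_r}},f(u+z)\big)\big\}\,\PP(M_{T_r}\in dz)=r,\qquad u\in\RR .
\end{equation}
\end{corollary}

\begin{proof}
Put $\psi(u):=q(u,f(u))$, a positive right-continuous function. Then \eqref{eq:integral} says that $\EE\int_0^\infty re^{-rt}\psi(u+M_t)\,dt=1$ for all $u$. This holds for $f=b$, because then $\psi\equiv1$.

Conversely, let $f$ be a solution, let $\varepsilon>0$, and let $\rho:=\inf\{t\ge0:X_t>\varepsilon\}>0$. For $t\ge\rho$ we have $M_t=\sup_{\rho\le s\le t}X_s$. The strong Markov property and the equation at the point $u+X_\rho$ give $\EE\int_\rho^\infty re^{-rt}\psi(u+M_t)\,dt=\EE\{e^{-r\rho}\}$. Therefore
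\[
\EE\int_0^\rho re^{-rt}\big(\psi(u+M_t)-1\big)\,dt=0 .
\]
As $0\le M_t\le\varepsilon$ for $t<\rho$, the function $\psi-1$ can be neither strictly positive nor strictly negative on all of $[u,u+\varepsilon]$. Letting $\varepsilon\downarrow0$ gives $\psi(u)=1$, that is, $f(u)=b(u)$.
\end{proof}

\section{An Explicit Example}\label{sec:example}

Take the Cobb--Douglas profit $\pi(z,c)=z^\alpha c^\beta$ with $\alpha,\beta\in(0,1)$, and put $\lambda:=\alpha/(1-\beta)$. The formula below is that of \cite{FS}, Section 4.1 (see also \cite{RS}).

\begin{proposition}
For every real L\'evy process $X$,
\[
b(x)=Ae^{\lambda x},\qquad A:=\Big(\frac\beta r\,\EE\{e^{\alpha I_{T_r}}\}\Big)^{\frac1{1-\beta}} .
\]
If $\EE\{e^{\lambda M_{T_r}}\}<\infty$, then $V(x,y)<\infty$ and $\nu^*$ is the unique optimal plan.
\end{proposition}

\begin{proof}
Assumption \ref{ass:profit} holds with $\kappa=0$, and solving \eqref{eq:main} gives the formula. Suppose that $\EE\{e^{\lambda M_{T_r}}\}<\infty$. Assumption \ref{ass:int} holds because $\alpha X_t\le\lambda M_t$. Since $\alpha+\lambda\beta=\lambda$, both $\nu^*_t$ and $\pi(e^{x+X_t},y+\nu^*_t)$ are bounded by a constant times $e^{\lambda M_t}$. Hence $\nu^*$ is admissible and $\JJ(\nu^*)<\infty$, and part 3 of Theorem \ref{thm:main} applies.
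\end{proof}

\begin{remark}
Let $X$ be the difference of two independent Poisson processes, each of rate $\mu>0$. This process lives on the integers, so it does not hit every point. Conditioning on the first jump gives $\PP(M_{T_r}\ge n)=\PP(I_{T_r}\le-n)=s^n$ for $n\in\mathbb N$, where $s$ is the root in $(0,1)$ of $(r+2\mu)s=\mu(1+s^2)$. Thus
\[
b(x)=\bigg(\frac{\beta(1-s)\,e^{\alpha x}}{r(1-se^{-\alpha})}\bigg)^{\frac1{1-\beta}},
\]
and $\nu^*$ is the unique optimal plan if $se^\lambda<1$.
\end{remark}

\end{document}
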